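# Which Edges of a Known Causal DAG Can Be Tested from Mixed Data? A Graphical Criterion under Positive Densities

Claude

*Autonomous unpublished manuscript*

## Overview

Huegle, Hagedorn, and Schlosser [7, Thms. 1 and 2] state that their conditional independence (CI) test `mCMIkNN` is valid and consistent for mixed data, with no smoothness assumption. In that generality no test can be both. The obstruction is due to Shah and Peters [11], and Sutherland [14] extended it to pointwise asymptotic validity. The usual remedies are discrete conditioning variables, a known conditional law, or smoothness, see [1,8,14].

We determine how far the two guarantees can be recovered from a known causal graph instead. Let the data have a positive density that factorizes over a DAG $H$, and consider the hypothesis that given edges of $H$ are absent. We prove the following.

- A finite-sample valid, consistent test exists **if and only if none of these edges is hedged** (Thms. 1 and 2). This condition depends only on the graphs and on which variables are continuous. It can be checked in polynomial time.
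- The same criterion governs pointwise validity if, for example, each tested edge starts at a variable with infinite range (Thm. 3). For finite ranges the two notions can differ (Prop. 1).
- For a single edge, tests that read only the variables of the CI statement, as `mCMIkNN` does, obey a different exact criterion (Thm. 4). Some CI statements are untestable from their own variables, yet become testable once an irrelevant binary variable is recorded (Sec. D.1).

The hardness results [11,14] use no graphical knowledge. Boeken et al. [1], building on [2], characterize testability with error control from finite-precision data by weak closedness of the null. We decide this closedness for every DAG and every set of edges.

The graphical tools come from hidden-variable models: Verma constraints [10,16], their use for testing edges [13], the factorization of Tian and Pearl [15], and hedges [12]. They apply to fully observed data because the late digits of a continuous variable act like a hidden variable. The lower bounds combine Sutherland's oscillation and diagonal arguments with product constructions in the spirit of Evans [4,5].

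Sec. A defines the criterion and Sec. B proves it. Sec. C treats restricted tests and causal discovery, and Secs. D and E give examples.

## A Hedges: Assumptions and Computational Complexity

This section fixes the model and defines the criterion. We write $\mathrm{pa}$ for parents and $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. Each vertex counts as its own ancestor.

**Assumptions 1.** *Let $V=C\sqcup D$ index $N$ variables. Throughout, we assume:*

- *(B1) For $v\in C$, the range is $\mathcal X_v=[0,1]$ and $\mu_v$ is Lebesgue measure. For $v\in D$, the range $\mathcal X_v\subseteq\mathbb Z$ has at least two points, and $\mu_v$ is a fully supported probability measure giving some point mass $1/2$.*
- *(B2) For a known DAG $H$, the samples are i.i.d. from a law in $\mathcal M(H)$. This is the set of laws with an a.e. positive density $\prod_v p_v(x_v\mid x_{\mathrm{pa}_H(v)})$ with respect to $\mu=\bigotimes_v\mu_v$.*
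- *(B3) The null hypothesis is $P\in\mathcal M(G)$, where $G\subseteq H$ arises by deleting edges.*

**(B1):** The choice of the discrete $\mu_v$ does not affect the model. It provides a mean-zero sign $s_v:\mathcal X_v\to\{\pm1\}$. For $v\in C$, we put $s_v=r_1$, where $r_k(x)=\pm1$ encodes the $k$-th binary digit of $x$.

**(B2):** Fix a topological order $<$ of $H$. Then $p_v$ is a.e. the conditional density of $X_v$ given its predecessors.

**(B3):** Call $b$ a *head* if $\mathrm{pa}_G(b)\ne\mathrm{pa}_H(b)$. Within $\mathcal M(H)$, the null says that
$$X_b\perp\!\!\!\perp X_{\mathrm{pa}_H(b)\setminus\mathrm{pa}_G(b)}\mid X_{\mathrm{pa}_G(b)}\quad\text{for every head } b.$$
Fix $\alpha\in(0,1)$. Measurable tests $\Phi_n$ with values in $[0,1]$ are

- *valid* if $\mathbb E_P[\Phi_n]\le\alpha$ for all $n$ and all $P\in\mathcal M(G)$;
- *pointwise valid* if $\limsup_n\mathbb E_P[\Phi_n]\le\alpha$ for each $P\in\mathcal M(G)$;
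- *consistent* on a class, by default $\mathcal M(H)\setminus\mathcal M(G)$, if $\mathbb E_P[\Phi_n]\to1$ for each $P$ in it.

**Definition 1 (Hedged Edges).**
*A* channel *is an edge $t\to v$ of $G$ with $t\in C$. For $R\subseteq V$, put $\bar R=R\cup\mathrm{pa}_G(R)$. A* sink *of $R$ is a vertex of $R$ with no $G$-child in $R$. A set $R\ni b$ is a* hedge *at $b$ if*

1. *$R$ is connected by the channels inside $R$, ignoring directions, and*
2. *every sink of $R$ lies in $\mathrm{fa}_H(b)$.*

*An edge $a\to b$ of $H$ is* hedged *if $a\in\bar R$ for some hedge $R$ at $b$. The hedged edges form the DAG $G^*$.*

The name is borrowed from the analogous obstruction to identifying causal effects [12]. The hedge $\{b\}$ shows that $G\subseteq G^*\subseteq H$. By condition 2, a hedge at $b$ consists of $H$-ancestors of $b$, so $b$ is one of its sinks.

**Computational Complexity:** Start with the set $R$ of $H$-ancestors of $b$, and apply the following steps until neither changes $R$.

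- *(P1)* Delete a sink of $R$ that lies outside $\mathrm{fa}_H(b)$.
- *(P2)* Replace $R$ by the component of $b$ under the channels inside $R$.

The final set $R_b$ is a hedge. Neither step removes a vertex of a hedge contained in $R$, so $R_b$ contains every hedge at $b$. Hence
$$\mathrm{fa}_{G^*}(b)=\mathrm{fa}_H(b)\cap\bar R_b.\tag{1}$$
Each of the $N$ runs makes at most $N$ changes, so $G^*$ is computed in time $\mathcal O(N^4)$.

## B Hedges: Detailed Proofs of the Criterion

We construct a test that detects every departure from $G^*$ (Sec. B.1). We then show that no edge of $G^*$ can be dropped from this guarantee (Secs. B.2 and B.3).

### B.1 Proof of Theorem 1: Type I and Type II Error Control

**Theorem 1 (Validity and Power outside $G^*$).**
*Assume (B1)–(B3). Let $O$ be the union of $D$ and the sets $\mathrm{fa}_H(b)$ over all heads $b$. There are tests $\Phi_n$, reading only the variables in $O$, such that*

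1. *$\mathbb E_P[\Phi_n]\le\alpha/n^2$ for all $n$ and all $P\in\mathcal M(G)$;*
2. *for each $P\in\mathcal M(H)\setminus\mathcal M(G^*)$, there is $c>0$ with $\mathbb E_P[1-\Phi_n]\le e^{-cn}$ for all large $n$.*

*Proof.* First, we prove the following claim.

> If $P_j\in\mathcal M(G)$, $P\in\mathcal M(H)$, and the laws of $X_O$ under $P_j$ converge weakly to its law under $P$, then $P\in\mathcal M(G^*)$.

For $R\subseteq V$, write $R_d=R\cap D$ and $R_c=R\cap C\cap O$. A *kernel on $R$* is a function $q(x_D,x_{R_c})$ that is an a.e. positive probability density of $x_{R\cap O}$ for each value of $x_{D\setminus R}$.

For kernels, write $q_j\to q$ if these laws converge weakly for each $x_{D\setminus R}$. By Scheffé's lemma, this is equivalent to weak convergence of the finite measures $q_j(x_D,\cdot)\,d\mu_{R_c}$ for each $x_D$. Convergence passes to marginals. By positivity, it also passes to conditional laws given discrete coordinates.

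Call $R$ *sealed* if $\bar R\setminus R\subseteq D$. Let $p_{j,v}$ be the conditional densities of $P_j$. For sealed $R$,
$$q_j^R=\int\prod_{v\in R}p_{j,v}\;d\mu_{R\setminus O}$$
is a kernel on $R$ that depends only on $x_{\bar R}$. Any limit of these kernels also depends only on $x_{\bar R}$.

Fix a head $b$, and let $p_b$ be its conditional density under $P$. We show by induction that every set $R$ visited by (P1) and (P2) is sealed, that $q_j^R\to q^R$ for some kernel $q^R$, and that
$$q^R=p_b\int q^R\,d\mu_b\quad\text{a.e.}\tag{2}$$
The initial set is ancestral, so $q_j^R$ is a marginal density of $P_j$. Its limit is the corresponding marginal of $P$, which satisfies (2) because $\mathrm{fa}_H(b)\subseteq O$.

**Case 1:** (P1) deletes $v$. The set $R\setminus\{v\}$ is sealed. Its kernels arise by integrating out $x_v$ if $v\in O$, and are unchanged otherwise, so they converge. Since $p_b$ does not involve $x_v$, (2) is preserved.

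**Case 2:** (P2) replaces $R$ by $R'$. Put $R''=R\setminus R'$. No channel joins $R'$ and $R''$, so both are sealed. Their factors therefore share no continuous coordinate, and $q_j^R=q_j^{R'}q_j^{R''}$. As in [15],
$$q_j^{R'}=q_j^R(x_{R'_c}\mid x_{R_d})\prod_{v\in R'_d}q_j^R\big(x_v\mid x_{\{w\in R_d:\,w<v\}}\big).\tag{3}$$

To verify (3), put $m^A=\int\prod_{v\in A}p_{j,v}\,d\mu_{A\cap C}$ for sealed $A$. The initial segments $A_{\le v}$ and $A_{<v}$ are sealed too. Under $q_j^R$, the discrete coordinates up to $v$ have density $m^{R'_{\le v}}m^{R''_{\le v}}$. Hence the factor of $v$ in (3) is $m^{R'_{\le v}}/m^{R'_{<v}}$. This ratio equals one for continuous $v$, so the product telescopes to $m^{R'}$. The first factor in (3) is $q_j^{R'}/m^{R'}$, which proves the formula.

Formula (3) conditions on discrete coordinates only. Its right side therefore converges to the same expression formed from $q^R$, which we call $q^{R'}$. This is a kernel: integrate out the continuous coordinates, and then those of $R'_d$ in reverse order. Likewise $q_j^{R''}\to q^{R''}$, and so $q^R=q^{R'}q^{R''}$. The factor $q^{R''}$ is positive and free of $x_b$, because $b$ has no child in $R$. Cancelling it in (2) gives (2) for $R'$.

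At termination, (2) shows that $p_b$ is a.e. a function of $x_{\bar R_b}$. It is also a function of $x_{\mathrm{fa}_H(b)}$. By Fubini's theorem and (1), it is a.e. a function of $x_{\mathrm{fa}_{G^*}(b)}$. This holds for every head, so the claim follows.

Next, let $d$ be the supremum distance between distribution functions of $X_O$, and let $\hat P_n$ be the empirical law. The Vapnik–Chervonenkis inequality [3, Thm. 12.5] gives
$$\mathbb P\big(d(\hat P_n,P)>\tau\big)\le 8(n+1)^Ne^{-n\tau^2/32}.\tag{4}$$
Choose $\tau_n\to0$ so that the right side equals $\alpha/n^2$, and put
$$\Phi_n=\mathbb I\Big\{\inf_{Q\in\mathcal M(G)}d(\hat P_n,Q)>\tau_n\Big\}.$$
This is measurable because $\mathcal M(G)$ is separable in total variation. Part 1 follows from (4).

For $P\in\mathcal M(H)\setminus\mathcal M(G^*)$, the claim gives $\Delta=\inf_{Q\in\mathcal M(G)}d(P,Q)>0$. Acceptance forces $d(\hat P_n,P)\ge\Delta-\tau_n$, so (4) also gives part 2. □

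Note that continuous variables outside $O$ may be unobserved.

### B.2 Proof of Theorem 2: The Lower Bound

A *step function* depends on finitely many digits of each continuous coordinate, and on each discrete coordinate through a finite partition. For $W\subseteq V$, let $\mathcal F_j^W$ be generated by the discrete coordinates in $W$ and the first $j$ digits of the continuous coordinates in $W$. The first lemma is a variant of [14, Lem. 4.2].

**Lemma 1 (Averaging).**
*Let the laws $P_j$ have uniformly bounded densities $p_j$. Let $Q$ have density $q=\mathbb E_\mu[p_j\mid\mathcal F_j^W]$ for all large $j$. Then $\mathbb E_{P_j}[\Phi]\to\mathbb E_Q[\Phi]$ for every test $\Phi$ of fixed sample size $n$ that reads only the variables in $W$.*

*Proof.* Let $\Phi^{(j)}$ be the conditional expectation of $\Phi$ under $\mu^n$ given $(\mathcal F_j^W)^{\otimes n}$. For large $j$, we have $\mathbb E_{P_j}[\Phi^{(j)}]=\mathbb E_Q[\Phi^{(j)}]=\mathbb E_Q[\Phi]$. Moreover,
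$$\big|\mathbb E_{P_j}[\Phi-\Phi^{(j)}]\big|\le\|p_j\|_\infty^n\,\|\Phi-\Phi^{(j)}\|_{L^1(\mu^n)}\to0$$
by martingale convergence. □

**Lemma 2 (Transmission along Channels).**
*Let $p=\prod_vp_v$ factorize over $G$, with positive step functions as conditional densities. Let $R$ be connected by channels, with $|R|\ge2$. Let $F$ be a step function of $x_{\bar R}$ with $\int F\,d\mu_v=0$ for every sink $v$ of $R$. Then, for each $\eta>0$, there are $\delta>0$ and laws $P_j\in\mathcal M(G)$ such that*

1. *the conditional densities $p_{j,v}$ are positive step functions with $\|p_{j,v}-p_v\|_\infty\le\eta$;*
2. *$\mathbb E_\mu[p_j\mid\mathcal F_j^V]=p+\delta F\prod_{v\notin R}p_v$ for all large $j$.*

*Proof.* First, we write
$$F=\sum_{i=1}^I\prod_{v\in R}g_{i,v}(x_{\mathrm{fa}_G(v)}),\qquad\int g_{i,v}\,d\mu_v=0,\tag{5}$$
with step functions $g_{i,v}$. Expand $F$ as a finite sum of products $\prod_{w\in\bar R}h_w(x_w)$. Centering in a sink coordinate leaves $F$ unchanged, so we may assume that $h_v$ has mean zero at every sink $v$. Distribute the factors of each product as follows.

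- A sink $v$ keeps $h_v$.
- A non-sink $v\in R$ keeps $s_v$ and hands $s_vh_v$ to one of its $G$-children in $R$.
- A vertex $w\in\bar R\setminus R$ hands $h_w$ to one of its $G$-children in $R$.

Since $s_v^2=1$, the factors collected at the vertices of $R$ give (5).

Next, choose a spanning tree of $R$ made of channels. Take $j$ so large that all $p_v$ and $g_{i,v}$ are $\mathcal F_j^V$-measurable. For each $i$ and each tree edge $e=(t\to v)$, let $\rho_{i,e}=r_k(x_t)$, using a different index $k>j$ for every pair $(i,e)$. Define
$$p_{j,v}=p_v+\varepsilon\sum_{i=1}^Ig_{i,v}\prod_{e\ni v}\rho_{i,e}\quad(v\in R),\qquad p_{j,v}=p_v\quad(v\notin R).$$

Each $p_{j,v}$ depends only on $x_{\mathrm{fa}_G(v)}$, and each added term integrates to zero in $x_v$. If no tree edge leaves $v$, this follows from (5). Otherwise the term contains a late digit of $x_v$ exactly once. Thus the $p_{j,v}$ are conditional densities satisfying part 1, for a small $\varepsilon>0$ that does not depend on $j$.

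Finally, expand $\prod_{v\in R}p_{j,v}$. Label a vertex $0$ if it contributes $p_v$, and $i$ if it contributes the $i$-th added term. Under $\mu$, the $\rho_{i,e}$ are independent fair signs, independent of $\mathcal F_j^V$. So a term survives the conditional expectation only if both ends of every tree edge have the same label. Since the tree is connected, all labels then agree. The surviving terms sum to $\prod_{v\in R}p_v+\varepsilon^{|R|}F$, which gives part 2 with $\delta=\varepsilon^{|R|}$. □

**Theorem 2 (Lower Bound: Optimality of $G^*$).**
*Assume (B1)–(B3), and let $G\subseteq G'\subseteq H$ with $G^*\not\subseteq G'$. Then there is $Q\in\mathcal M(H)\setminus\mathcal M(G')$ such that, for every $n$ and every test $\Phi_n$,*
$$\mathbb E_Q[\Phi_n]\le\sup_{P\in\mathcal M(G)}\mathbb E_P[\Phi_n].\tag{6}$$
*Both $Q$ and the supremum can be restricted to densities with values in $[1/2,2]$. In particular, valid and consistent tests exist if and only if $G^*=G$.*

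*Proof.* Choose an edge $a\to b$ of $G^*$ outside $G'$, and a hedge $R$ at $b$ with $a\in\bar R$. Since $a\notin\mathrm{pa}_G(b)$, we have $|R|\ge2$. Let $\Sigma$ be the set of sinks of $R$ other than $b$.

For later use, we start from any $p$ as in Lem. 2. Suppose that each $v\in\Sigma$ has a nonzero step function $f_v$ with $\int f_vp_v\,d\mu_v=0$, of one of two forms:

- (i) $f_v=s_v/p_v$, where $p_v$ involves only coordinates in $\mathrm{pa}_H(b)$;
- (ii) $f_v$ is a function of $x_v$ alone.

Let $\varphi=s_b\prod_{v\in\Sigma}f_v$, multiplied by $s_a$ if $a\notin\Sigma$. Put $F=\varphi\prod_{v\in R\setminus\{b\}}p_v$. The coordinate of a sink enters $F$ only through $f_vp_v$ or $s_b$. Hence Lem. 2 applies and yields a law $Q$ with the positive density
$$q=(p_b+\delta\varphi)\prod_{v\ne b}p_v.\tag{7}$$

The function $\varphi$ depends only on $x_{\mathrm{fa}_H(b)}$ and integrates to zero in $x_b$, so $Q\in\mathcal M(H)$. On a set of positive measure of the other coordinates, $\varphi$ changes sign with $x_a$, whereas $p_b$ is free of $x_a$. So $Q\notin\mathcal M(G')$.

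Now take $p_v\equiv1$ for all $v$, so that form (i) is available. Choose $\eta\in(0,1)$ with $(1\pm\eta)^N\in[1/2,2]$. All $p_j$, and hence $q$, have values in $[1/2,2]$. Lem. 1 gives (6). The last assertion follows from the case $G'=G$ and Thm. 1. □

### B.3 Proof of Theorem 3: Pointwise Validity

**Theorem 3 (Lower Bound under Pointwise Validity).**
*In the setting of Thm. 2, assume also:*

- *(B4) For every edge $v\to b$ of $H$ outside $G$, the range $\mathcal X_v$ is infinite or $\mathrm{pa}_G(v)\subseteq\mathrm{pa}_H(b)$.*

*If the tests $\Phi_n$ are consistent on $\mathcal M(H)\setminus\mathcal M(G')$, then some $P\in\mathcal M(G)$ with density in $[1/2,2]$ satisfies*
$$\limsup_{n\to\infty}\mathbb E_P[\Phi_n]=1.$$
*Hence, under (B4), pointwise valid and consistent tests exist if and only if $G^*=G$.*

*Proof.* First, we check that (7) is available for every $p$ as in Lem. 2. If $v\in\Sigma$, then $v\to b$ lies in $H$ but not in $G$, so (B4) applies.

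If $\mathrm{pa}_G(v)\subseteq\mathrm{pa}_H(b)$, use form (i). Otherwise $\mathcal X_v$ is infinite. The finite partition through which $p_v$ depends on $x_v$ then has a cell that splits into two parts of positive measure. A nonzero mean-zero step function supported on that cell has form (ii).

Next, we diagonalize as in [14]. Take $\eta$ as in the previous proof, $p^{(0)}_v\equiv1$, and $n_0=1$. At stage $k$, apply (7) to $p^{(k-1)}$, with tolerance $\eta2^{-k}/n_{k-1}$ in Lem. 2. This gives an alternative $Q_k$.

By consistency, there is $n_k>n_{k-1}$ with $\mathbb E_{Q_k}[\Phi_{n_k}]>1-1/k$. By Lem. 1, one of the approximating nulls satisfies the same inequality. Call its density $p^{(k)}$.

The conditional densities $p_v^{(k)}$ converge uniformly to conditional densities $p^{(\infty)}_v$ with values in $[1-\eta,1+\eta]$, and
$$\|p^{(\infty)}_v-p_v^{(k)}\|_\infty\le\eta2^{-k}/n_k.$$
The limits define a law $P\in\mathcal M(G)$. Replacing one factor at a time shows that the laws of $n_k$ samples from $P$ and from $p^{(k)}$ differ by at most $N\eta2^{-k}$ in total variation. Hence $\mathbb E_P[\Phi_{n_k}]\to1$. □

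Note that densities in $[1/2,2]$ satisfy the distributional assumptions of [7]. The ratio in their (A1) is at most $16$, and atoms can occur only on a lattice, as their (A2) requires.

In their calibration graph [7, App. D.2], $X$ and $Y$ have common parents $Z_1,\dots,Z_{d_Z}$. Any continuous $Z_i$ gives the hedge $\{X,Z_i,Y\}$, and (B4) holds. So on that graph no test has both stated guarantees, even if validity is read pointwise.

## C Restricted CI Tests and Causal Discovery

Constraint-based algorithms pass only the variables of a CI statement to the test. This section determines what that restriction costs, and then turns to graph estimation.

### C.1 Proof of Theorem 4: Tests That Read Only the CI Statement

**Theorem 4 (Criterion for Restricted Tests).**
*Assume (B1)–(B3), where $G$ is $H$ without one edge $a\to b$. Put $Z=\mathrm{pa}_G(b)$ and $S=Z\cap D$. Valid and consistent tests reading only $X_a,X_b,X_Z$ exist if and only if $S$ d-separates $a$ and $b$ in $G$. If it does not, then at one fixed alternative every valid test of this kind has power at most $\alpha$ for all $n$.*

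*Proof.* First, suppose that $S$ d-separates $a$ and $b$. It then also separates $a$ from $Z\cap C$, because an active walk to $z\in Z\cap C$ extends along $z\to b$. So the null implies
$$X_a\perp\!\!\!\perp(X_b,X_{Z\cap C})\mid X_S.$$
Conversely, this statement implies the null by weak union. CI given discrete variables has a valid and consistent test [14, Prop. 1.2].

Second, suppose that $S$ does not separate $a$ and $b$. We use the standard subgraph from the completeness proof for d-separation [6,9]. Namely, $G$ contains a tree $\Gamma$ consisting of

- a path between $a$ and $b$ whose non-colliders avoid $S$, and
- for each collider, a directed path from it, possibly of length zero, that meets $S$ exactly in its last vertex.

The directed paths are pairwise disjoint and meet the $a$–$b$ path only where they start. To obtain $\Gamma$, take an active path with the fewest colliders. Any further intersection would allow a rerouting with fewer colliders.

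Let $L$ consist of $a$, $b$, and the vertices of $\Gamma$ in $S$. Put $\sigma_v=r_{j+1}(x_v)$ for $v\in C\setminus L$, and $\sigma_v=s_v$ otherwise. Fix $\varepsilon\in(0,1)$. Give each of the $k$ vertices that have a parent in $\Gamma$ the conditional density
$$1+\varepsilon\,\sigma_v\prod_{w\in\mathrm{pa}_\Gamma(v)}\sigma_w,$$
and give all other vertices the density $1$. This defines $P_j\in\mathcal M(G)$.

A vertex of $\Gamma$ outside $L$ has, in $\Gamma$, either two children and no parent, or one child and at least one parent. Its sign thus occurs in exactly two of the $k$ monomials. The sign of a vertex in $L$ occurs in exactly one. Since $\Gamma$ is connected, the signs outside $L$ connect all the monomials.

Let $W=\{a,b\}\cup Z$. Under $\mu$, these connecting signs are independent of each other and of $\mathcal F_j^W$. So only the empty product and the full product survive averaging:
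$$\mathbb E_\mu[p_j\mid\mathcal F_j^W]=1+\varepsilon^k\prod_{v\in L}s_v.$$
Because $\{a,b\}\subseteq L\subseteq\mathrm{fa}_H(b)$, this is the density of a law in $\mathcal M(H)\setminus\mathcal M(G)$. Lem. 1 completes the proof. □

### C.2 Causal Discovery inside a Known DAG

For $P\in\mathcal M(H)$, let $G_P$ consist of those edges $e$ of $H$ for which $P\notin\mathcal M(H-e)$. It is the smallest subgraph of $H$ over which $P$ factorizes.

**Corollary 1 (Pruning a Known DAG).**
*Assume (B1) and (B2).*

1. *If no edge $e$ is hedged for $G=H-e$, then some estimator equals $G_P$ for all large $n$, almost surely, under every $P\in\mathcal M(H)$.*
2. *If some edge $e$ is hedged for $G=H-e$, and (B4) holds for this $G$, then no estimator of $G_P$ is consistent on $\mathcal M(H)$.*

*Proof.* For part 1, apply Thm. 1 to each edge and use the Borel–Cantelli lemma. For part 2, rejecting whenever a consistent estimate contains $e$ would contradict Thm. 3. □

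## D Synthetic Examples

Two examples show that the notions of testability above are distinct. In both, $G$ is $H$ without the edge $a\to b$.

### D.1 An Irrelevant Variable That Must Be Recorded

Let $u$ be continuous, let $a,m,c,b$ be binary, and let $H$ have the edges
$$a\to m\to c\to b,\qquad m\leftarrow u\to b,\qquad a\to b.$$
The null is $X_a\perp\!\!\!\perp X_b\mid(X_c,X_u)$. The variable $X_m$ does not occur in it, and $X_b$ is always independent of $X_m$ given $(X_a,X_c,X_u)$.

The path $a\to m\leftarrow u\to b$ is active given $c$. By Thm. 4, no valid test that ignores $X_m$ is consistent.

However, (P2) gives $\{m,u,b\}$, and (P1) then gives $R_b=\{u,b\}$. Since $a\notin\bar R_b$, Thm. 1 provides a valid and consistent test that uses $X_m$. The identity behind it is
$$\sum_{x_m}P(x_m\mid x_a)\,P(X_u\le t,X_b=y\mid x_a,x_m,x_c)=\int_0^tP(X_b=y\mid x_a,x_c,x_u)\,dx_u.$$
The left side conditions only on discrete variables. The right side is free of $x_a$ exactly under the null. Thus the classical Verma constraint [10,16] is here equivalent to a CI statement with a continuous conditioning variable.

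### D.2 Categorical Variables versus Counts

Let $u,t_1,t_2$ be continuous, let $w,m,b$ be binary, and let $a$ be discrete. Let $H$ have the edges
$$b\leftarrow u\to w\leftarrow t_1\to a\leftarrow t_2\to m,\qquad w\to m\to b,\qquad a\to b.$$

**Proposition 1 (Assumption (B4) Cannot Be Dropped).**
*In this example, no valid test is consistent. A pointwise valid and consistent test exists if and only if $\mathcal X_a$ is finite.*

*Proof.* The set $V$ is a hedge with sinks $a$ and $b$. Thms. 2 and 3 give the negative statements.

Let $\mathcal X_a$ be finite. Let $\pi=\pi(x_{t_1},x_{t_2})$ be the conditional probability vector of $X_a$. Let $\beta$ be the vector with entries $p_b(x_b\mid i,x_u,x_m)$, $i\in\mathcal X_a$. For $W\subseteq V\setminus\{a\}$, let $E_W$ be the smallest subspace that almost surely contains the conditional probability vector of $X_a$ given $X_W$. By the tower property, $E:=E_{\{t_1,t_2\}}\subseteq E_{V\setminus\{a\}}$.

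First, we show that the null is equivalent to the conjunction of

- (C1) $\langle\pi,\beta\rangle$ is a.e. free of $(x_{t_1},x_{t_2})$;
- (C2) $\dim E=\dim E_{V\setminus\{a\}}$.

Both hold under the null, since $a$ has no child in $G$. Conversely, assume both and fix $(x_b,x_u,x_m)$ outside a null set. By (C1), there is a number $\kappa$ such that $\beta-\kappa\mathbf 1$ is orthogonal to $E$.

The conditional vector of $X_a$ given all other variables is proportional to $(\pi_i\beta_i)_i$. By (C2), the vector $(\pi_i(\beta_i-\kappa))_i$ therefore lies in $E$. Hence $\sum_i\pi_i(\beta_i-\kappa)^2=0$. Since $\pi$ is positive, $\beta$ is constant, which is the null.

Second, we decide each condition with almost surely finitely many errors.

For (C1), let $G_0$ be $G$ without the vertex $a$, and obtain $H_0$ by adding $t_1\to b$ and $t_2\to b$. The law of $X_{V\setminus\{a\}}$ lies in $\mathcal M(H_0)$, and (C1) says that it lies in $\mathcal M(G_0)$. The steps (P2), (P1), (P2) give $\{b,u,w,t_1\}$, $\{b,u,t_1\}$, and $\{b,u\}$. So $G_0^*=G_0$, and Thm. 1 applies.

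For (C2), put $\gamma(y)=\big(P(X_a=i,X_W\le y)\big)_i$. The null space of the matrix $\int\gamma\gamma^\top d\mu_W$ consists of the functions $h$ with $\mathbb E[h(X_a)\mid X_W]=0$. Its rank is thus $\dim E_W$. By (4), its empirical version has error $\mathcal O(\sqrt{\log n/n})$ almost surely. So the number of empirical eigenvalues above $n^{-1/4}$ eventually equals $\dim E_W$. □

## E Real-World Graph

### E.1 The Discrete Manufacturing Scenario

The expert graph in [7, App. E.2] lists the edges $Q_{con}\to R_{con}\to S_{con}$, together with edges into $R_{prod}$ from $Q_{con}$, $R_{con}$, $S_{con}$, and the discrete unit $U$. Model the other four variables as continuous, assume (B2), and delete one edge at a time.

The edges $Q_{con}\to R_{con}$, $R_{con}\to S_{con}$, and $U\to R_{prod}$ are not hedged, so each has a valid and consistent test. For the last one, this holds although its CI statement conditions on three continuous variables.

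For each of the other three edges, the four continuous variables form a hedge. By Thm. 3, none of these edges has a consistent test that is even pointwise valid.

### E.2 Summary and Limitations

**Summary:** For positive densities over a known mixed DAG, hedges decide exactly which sets of edges admit a valid and consistent test. In general, $G^*$ is the smallest graph between $G$ and $H$ whose violations can all be detected by a valid test. Reaching this limit can require discrete variables from outside the CI statement.

**Limitations:** The criterion covers hypotheses that delete edges, not arbitrary CI statements. It is fast to check, but we give no efficient implementation of the test in Thm. 1. Pointwise testability without (B4) remains open in general. The lower bounds do not restrict the laws to be faithful.

## References

1. Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M.: Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946 (2026)
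2. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. The Annals of Statistics **22**(1), 106–117 (1994)
3. Devroye, L., Györfi, L., Lugosi, G.: A Probabilistic Theory of Pattern Recognition. Springer (1996)
4. Evans, R.J.: Margins of discrete Bayesian networks. The Annals of Statistics **46**(6A), 2623–2656 (2018)
5. Evans, R.J.: Dependency in DAG models with hidden variables. arXiv:2106.07523 (2021)
6. Geiger, D., Pearl, J.: On the logic of causal models. In: Uncertainty in Artificial Intelligence 4 (1990)
7. Huegle, J., Hagedorn, C., Schlosser, R.: A kNN-based non-parametric conditional independence test for mixed data and application in causal discovery (with appendix). In: ECML PKDD (2023)
8. Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L.: Local permutation tests for conditional independence. The Annals of Statistics **50**(6), 3388–3414 (2022)
9. Meek, C.: Strong completeness and faithfulness in Bayesian networks. In: Proceedings of UAI (1995)
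10. Robins, J.M.: A new approach to causal inference in mortality studies with a sustained exposure period. Mathematical Modelling **7**, 1393–1512 (1986)
11. Shah, R.D., Peters, J.: The hardness of conditional independence testing and the generalised covariance measure. The Annals of Statistics **48**(3), 1514–1538 (2020)
12. Shpitser, I., Pearl, J.: Identification of joint interventional distributions in recursive semi-Markovian causal models. In: Proceedings of AAAI (2006)
13. Shpitser, I., Richardson, T.S., Robins, J.M.: Testing edges by truncations. In: Proceedings of IJCAI (2009)
14. Sutherland, D.J.: Conditional independence is not (quite) pointwise testable. arXiv:2609.24221 (2026)
15. Tian, J., Pearl, J.: On the testable implications of causal models with hidden variables. In: Proceedings of UAI (2002)
16. Verma, T., Pearl, J.: Equivalence and synthesis of causal models. In: Proceedings of UAI (1990)
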